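# AINV$\mathcal K$ Preconditioners without Reorthogonalization, for Large Indefinite Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AINV$\mathcal K$ preconditioners of Fasano and Roma are built from $h+1$ Lanczos vectors, which are assumed orthonormal. In floating point arithmetic this assumption fails, and the preconditioner may become indefinite. We propose to apply the same formula, with identity scaling matrix, through two Gram–Schmidt sweeps over the computed vectors. The resulting matrix is always positive definite. If $\|A\|=1$, the local rounding errors are at most $\varepsilon$, and $400h^2\kappa(A)\varepsilon\le1$, it is a diagonal block of the *exact* preconditioner for a matrix within $20h^2\varepsilon$ of a direct sum of copies of $A$. We draw two consequences, for eigenvalues whose gaps and whose components in the starting vector are large enough with respect to $\varepsilon$. First, the number of eigenvalues shifted near the targets $\pm\theta$ is at least half the number of separated Ritz values, less one, and less a logarithmic term if $A$ is indefinite. The factor one half is optimal. Second, suppose the eigenvalues with modulus outside $[\alpha,\beta]\ni\theta$ are simple, and Ritz values have converged to them. Then a variant of the preconditioner places all the moduli in $[\alpha/7,3\beta]$. No bound on the global loss of orthogonality is assumed, and $h$ may exceed the order of $A$.

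**Keywords:** Preconditioners, large indefinite linear systems, Krylov-subspace methods, finite precision, loss of orthogonality.

## 1 Introduction

We consider a sequence of symmetric, possibly indefinite, linear systems
$$Ax=b_i,\qquad A\in\mathbb R^{n\times n},\quad i=1,2,\dots,$$
where $n$ is large and $A$ is available through matrix-vector products. Fasano and Roma [8] turn the first $h$ steps of a Krylov-subspace solver into a positive definite preconditioner for the later systems. Their class, named AINV$\mathcal K$, stores $h+1$ vectors and a tridiagonal matrix, and it shifts at least $h-2$ eigenvalues to two prescribed values $\pm\theta$.

Even the positive definiteness of these preconditioners depends on the orthogonality of the stored vectors. However, a short recurrence loses orthogonality as Ritz values converge [14], and later produces repeated copies of them. Since the tests in [8] use up to $640$ steps, it is natural to ask the following question. *Can AINV$\mathcal K$ be obtained as a by-product of the solver as it actually runs, after orthogonality is lost, and how many eigenvalues does it then shift?*

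We show that it can, provided that the products with the stored vectors are performed one vector at a time, in a suitable order. The reason is that the computed vectors are the *sum* of the blocks of an exactly orthonormal Lanczos basis, which belongs to a slightly perturbed direct sum of copies of $A$. The original formula uses this sum, so it corrects an eigenvalue once for each of its copies. Our formula uses only the *first* block. From this model we derive a count of the shifted eigenvalues (Corollary 4.3) and bounds on the remaining ones (Theorems 6.1 and 6.2).

As regards the literature, the spectral theory of AINV$\mathcal K$ [2, 8] and of the limited memory preconditioners *LMP* [9, 10] is set in exact arithmetic. Rounding errors in a Nyström version of *LMP* are studied in [6]. For recycled Lanczos vectors, the usual remedy is reorthogonalization [1], and a modified Gram–Schmidt sweep is used in [7] to compute a starting point. We know of no earlier result which counts the shifted eigenvalues, or proves a reduction of the condition number, for a preconditioner of this type after orthogonality is lost.

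Our tools come from the analysis of the Lanczos process.

- The matrices $S$ and $W$ of Section 2, and their recurrences, are due to Paige [15]. The two sweeps are those of Björck and Paige [5]. The closest work is [16], where the same product of projectors is used to show that the process eventually delivers accurate eigenvectors.
- Greenbaum [11] proved that the computed tridiagonal matrix is exact for a larger matrix, whose eigenvalues are at a distance of order $\varepsilon^{1/4}$ from those of $A$. Lemma 2.2 gives such a model with a distance linear in $\varepsilon$, by applying the standard isometric embedding of a contraction [18] to Paige's matrix $S$. This subject is active (see e.g. [17]), and we claim no priority for the statement on the tridiagonal matrix alone. What we need is the explicit form of the vectors.

The paper is organized as follows. Section 2 gives the error model, and Section 3 defines our preconditioners. Section 4 counts the shifted eigenvalues, Section 5 treats *LMP*, and Section 6 studies the condition number. Section 7 adds some conclusions.

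As regards the notation, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, and $e_j$ is the $j$-th unit vector. We write $B\succeq B'$ when $B-B'$ is positive semidefinite, and $|B|=(B^2)^{1/2}$ for symmetric $B$. We often use the operator monotonicity of the square root. For symmetric $B,B'$ and $f$ with Lipschitz constant $L$, we also use
$$\|f(B)-f(B')\|_F\le L\|B-B'\|_F, \tag{1.1}$$
which follows by comparing entries in the eigenbases of $B$ and $B'$.

## 2 Preliminaries

Throughout, $A$ is symmetric, nonsingular and scaled so that $\|A\|=1$. We set $\nu=\|A^{-1}\|^{-1}$ and $\kappa=1/\nu$, and we fix a target $\theta\in[\nu,1]$.

### 2.1 The recurrence we use

**Assumption 2.1 [Perturbed Recurrence]** *The unit vectors $u_1,\dots,u_{h+1}$ and the scalars $t_j$ and $\rho_{j+1}>0$ satisfy, for $j=1,\dots,h$,*
$$Au_j=\rho_ju_{j-1}+t_ju_j+\rho_{j+1}u_{j+1}+f_j,\qquad \|f_j\|\le\varepsilon,\qquad \rho_{j+1}|u_j^Tu_{j+1}|\le\varepsilon,$$
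*where $\rho_1u_0=0$ and $\varepsilon>0$. Moreover,*
$$\eta\stackrel{\rm def}{=}20h^2\varepsilon\le\nu/20 .$$

**Remark 2.1** Paige [13] proved these local bounds for the floating point Lanczos process without reorthogonalization. After exact normalization of the computed vectors, $\varepsilon$ is the unit roundoff times a factor of order at most $n^{3/2}$. Our results use only Assumption 2.1.

Let $R=(u_1\cdots u_{h+1})$, and let $T_h$ be the symmetric tridiagonal matrix of the recurrence. Its eigenvalues are the *Ritz values*. We set
$$\bar T=\begin{pmatrix}T_h\\ \rho_{h+1}e_h^T\end{pmatrix},\qquad \bar I=\begin{pmatrix}I_h\\0\end{pmatrix}.$$
With identity scaling matrix and $\theta=1/\delta^2$, formula (3.5) of [8] reads
$$M^\sharp=I+R(C-I)R^T,\qquad C=\begin{pmatrix}\theta^{-1}|T_h|&ae_h\\ ae_h^T&1\end{pmatrix}^{-1}. \tag{2.1}$$
Whenever we use this $C$, we assume as in [8] that $T_h$ is nonsingular and that $a$ is such that $C\succ0$. Of the two definitions of $|T_h|$ in [8] we adopt the spectral one. They agree when $T_h\succ0$.

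**Example 2.1** Let $A$ have distinct eigenvalues, and let $u_1$ have a nonzero component along each eigenvector. The exact process stops after $n$ steps. Repeat its vectors and coefficients periodically, with $\rho_{n+1}=\rho_{2n+1}=\dots=\varepsilon$. Assumption 2.1 holds for small $\varepsilon$. For $h=cn$ and $a=0$ we have
$$\lim_{\varepsilon\to0}M^\sharp=I+c\,(\theta|A|^{-1}-I).$$
This matrix has the eigenvalue $1-c(1-\theta)$, which is negative for $c\ge2$ and $\theta<1/2$.

### 2.2 An exact model for the computed vectors

Define $Q_0=I$ and
$$P_j=I-u_ju_j^T,\qquad Q_j=P_j\cdots P_1,\qquad w_j=Q_{j-1}^Tu_j,\qquad W_j=(w_1\cdots w_j),$$
with $W=W_{h+1}$. Write $R^TR=I+U+U^T$, with $U$ strictly upper triangular, and let $S=I-(I+U)^{-1}$. The matrix $S$ is strictly upper triangular, and we denote its leading $h\times h$ block by $S_h$.

**Lemma 2.1** (see [15]) *For any unit vectors $u_j$,*
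$$W=R(I-S),\qquad W^TW=I-S^TS,\qquad Q_j^TQ_j+W_jW_j^T=I. \tag{2.2}$$
*In particular, $\|W\|\le1$ and $\|S\|\le1$.*

**Proof:** Summing $Q_{i-1}^T-Q_i^T=w_iu_i^T$ gives $Q_{j-1}^T=I-\sum_{i<j}w_iu_i^T$. Applying this to $u_j$ gives $R=W(I+U)$. The second identity follows from $R^TR=(I+U)^T(I+U)-U^TU$. The third follows by summing $Q_{i-1}^TQ_{i-1}-Q_i^TQ_i=w_iw_i^T$. □

Now introduce the following matrices, each with $h+1$ block rows:
$$\mathcal A=\begin{pmatrix}A&&\\&\ddots&\\&&A\end{pmatrix},\qquad J=\begin{pmatrix}I_n\\0\\ \vdots\\0\end{pmatrix},\qquad V=\begin{pmatrix}W\\WS\\ \vdots\\WS^h\end{pmatrix},\qquad V_h=V\bar I .$$
The first block of $V$ is $W$, and the sum of its blocks is $W(I-S)^{-1}=R$.

**Lemma 2.2 [Exact Model]** *Under Assumption 2.1:*

*a) $V^TV=I$ and $Ve_1=Ju_1$. Moreover, $\hat AV_h=V\bar T$ for a symmetric matrix $\hat A=\mathcal A+H$ with $\|H\|_F\le\eta$;*

*b) $AW_h=W\bar T+E_0$, with $\|E_0\|\le\eta$;*

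*c) $T_hS_h-S_hT_h=se_h^T+E$, with $s\in\mathbb R^h$ and $\|E\|_F\le8h\varepsilon$;*

*d) $\|S_h^Tf(T_h)e_h\|\le L\eta$ for any $f$ with Lipschitz constant $L$.*

**Proof:** See the Appendix. □

By *a)*, the eigenvalues of $\hat A$ lie in the set $\Sigma$ of the real points within $\eta$ of the spectrum of $A$. Hence the singular values of $\bar T$ lie in $[\nu-\eta,1+\eta]$. Since $\bar T^T\bar T-T_h^2$ has rank one, *at most one Ritz value has modulus below $\nu-\eta$*.

Furthermore, the range of $V_h$ is $\mathcal K_h=\{p(\hat A)Ju_1:\deg p<h\}$. Since $V_h^TJ=W_h^T$, relation (2.2) gives
$$\|Q_hz\|=\operatorname{dist}(Jz,\mathcal K_h),\qquad z\in\mathbb R^n. \tag{2.3}$$

## 3 Our class of preconditioners: basic properties

For any $C\succ0$ of order $h+1$ we define
$$M=I+W(C-I)W^T=Q_{h+1}^TQ_{h+1}+WCW^T, \tag{3.1}$$
and we set $K=\max\{1,\|C\|\}\cdot\max\{1,\|C^{-1}\|\}$. For the matrix $C$ in (2.1) with $a=0$, this becomes
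$$M=Q_h^TQ_h+\theta\,W_h|T_h|^{-1}W_h^T. \tag{3.2}$$

**Theorem 3.1 [Basic Properties]**

*a) For any unit vectors $u_j$,*
$$\min\{1,\lambda_{\min}(C)\}\,I\preceq M\preceq\max\{1,\lambda_{\max}(C)\}\,I.$$
*Thus $M\succ0$, and its condition number is at most $K$. If the vectors are orthonormal, then $M=I+R(C-I)R^T$.*

*b) Under Assumption 2.1, $M=J^T\hat MJ$, where $\hat M=I+V(C-I)V^T$ is the preconditioner given by $h$ exact Lanczos steps on $\hat A$.*

*c) If in addition $A\succ0$ and the spectrum of $\hat M\hat A$ lies in $[l,L]$, with $l>0$, then the spectrum of $MA$ lies in $[\,l/(1+\eta\kappa),\ L/(1-\eta\kappa)\,]$.*

**Proof:** Item *a)* follows from (2.2), and from $W=R$ when $U=0$. Item *b)* follows from $J^TV=W$ and Lemma 2.2. As regards *c)*, we have $l\hat A^{-1}\preceq\hat M\preceq L\hat A^{-1}$ and $(1-\eta\kappa)\mathcal A\preceq\hat A\preceq(1+\eta\kappa)\mathcal A$. The result follows from *b)* and $J^T\mathcal A^{-1}J=A^{-1}$. □

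In Example 2.1 we have $w_j=0$ for $j>n$, so that (3.2) tends to $\theta|A|^{-1}$ for every $c$.

### 3.1 Computational cost

The matrices $W$, $S$ and $V$ are never formed. Starting from $v=z$, the following steps end with $v=Mz$.

1. For $j=1,\dots,h+1$, set $g_j=u_j^Tv$ and $v\leftarrow v-g_ju_j$.
2. Set $y=Cg$.
3. For $j=h+1,\dots,1$, set $v\leftarrow v+(y_j-u_j^Tv)u_j$.

Indeed, Step 1 gives $g=W^Tz$ and $v=Q_{h+1}z$, while Step 3 maps $v$ to $Q_{h+1}^Tv+Wy$.

The stored vectors are the same as in [8]. The sweeps need $4(h+1)n$ multiplications, twice as many as the products with $R$ and $R^T$ in (2.1). Reorthogonalization costs order $h^2n$ once, so it may be cheaper when $M$ is applied many more than $h$ times, but it requires modifying the first solver.

## 4 Further spectral properties

We first determine which directions are removed by the forward sweep $Q_h$. Note that $\|Q_hz\|$ is nonincreasing in $h$, so later copies of a Ritz value cannot restore a removed direction. Item *a)* below is an analogue, for the sweep, of known bounds on the Lanczos approximation of $f(A)u_1$ (see [12]).

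**Theorem 4.1 [Removed Directions]** *Suppose Assumption 2.1 holds.*

*a) For any $f$ with Lipschitz constant $L$,*
$$\|Q_hf(A)u_1\|\le L\eta+\min_{\deg p<h}\ \max_{t\in\Sigma}|f(t)-p(t)|.$$

*b) Let $\lambda$ be an eigenvalue of $A$, at distance at least $\gamma$ from the other distinct eigenvalues. Let $\omega x$ be the projection of $u_1$ on its eigenspace, with $\omega>0$ and $\|x\|=1$. If $r$ is the smallest singular value of $\bar T-\lambda\bar I$, then*
$$\|Q_hx\|\le\frac{2r+10h\eta/\omega}{\gamma}. \tag{4.1}$$
*Moreover, $r\le|\mu-\lambda|+\rho_{j+1}|e_j^Ty|$ for any eigenpair $(\mu,y)$, $\|y\|=1$, of any $T_j$ with $j\le h$.*

**Proof:** Let $b=Ju_1$. By (1.1), $\|Jf(A)u_1-f(\hat A)b\|\le L\eta$. Thus *a)* follows from (2.3).

As regards *b)*, the bound on $r$ follows by padding $y$ with zeros. To prove (4.1), we may assume that its right-hand side is below one, so that $r<\gamma/2$ and $h\eta<\gamma/10$. Let $\Xi$ be the spectral projector of $\hat A$ for $\mathcal I=[\lambda-\eta,\lambda+\eta]$. The other eigenvalues of $\hat A$ are at distance at least $\gamma-\eta$ from $\lambda$.

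There is a unit vector $v=p(\hat A)b\in\mathcal K_h$ with $\|(\hat A-\lambda I)v\|=r$. Therefore
$$\sin\angle(v,\Xi v)\le r/(\gamma-\eta).$$
Write $p=p_0q$, where $p_0$ is monic and collects the zeros $\zeta$ of $p$ with $|\zeta-\lambda|\le\gamma/2-\eta$. Both factors are real. For each such zero, $|t-\zeta|\le\gamma/2$ on $\mathcal I$, and $|t-\zeta|\ge\gamma/2$ at the other eigenvalues of $\hat A$. Hence $v'=q(\hat A)b\in\mathcal K_h$ satisfies
$$\sin\angle(v',\Xi v')\le\sin\angle(v,\Xi v).$$
The zeros of $q$ are at distance at least $0.4\gamma$ from $\lambda$. Thus, on $\mathcal I$,
$$|q(t)/q(\lambda)-1|\le(1+2.5\eta/\gamma)^h-1\le3h\eta/\gamma,$$
which gives $\sin\angle(\Xi v',\Xi b)\le3h\eta/\gamma$.

Finally, apply (1.1) to the piecewise linear function equal to $1$ on $\mathcal I$ and to $0$ at distance at least $\gamma-\eta$ from $\lambda$. We obtain $\|\Xi b-\omega Jx\|\le2\eta/\gamma$, so that $\sin\angle(\Xi b,Jx)\le2\eta/(\gamma\omega)$. The sine of the angle between lines satisfies the triangle inequality. Adding the three bounds and using (2.3) proves (4.1). □

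**Remark 4.1** Item *a)* gives an a priori bound in the setting of *b)*, for $\gamma\le2$. Let $p$ be the Chebyshev polynomial of degree $\lfloor(h-1)/2\rfloor$ for $[\gamma^2,9]$, evaluated at $(t-\lambda)^2$ and normalized by $p(\lambda)=1$. On $[\lambda-3,\lambda+3]$ we have $|p|\le1$, hence $|p'|\le h^2$ by Markov's inequality. Also, $|p|\le2e^{-(h-2)\gamma/3}$ at the other eigenvalues of $A$. Taking $f=p$ on that interval, extended by constants, we obtain
$$\|Q_hx\|\le\big(2e^{-(h-2)\gamma/3}+h^2\eta\big)/\omega .$$

We can now count the shifted eigenvalues. Item *i)* below concerns Ritz values which have not converged, and item *ii)* concerns those which have.

**Theorem 4.2 [Shifted Eigenvalues]** *Suppose Assumption 2.1 holds, and let $C$ be given by (2.1).*

*i) Suppose $T_h$ has $\ell$ eigenvalues at mutual distance at least $\gamma$, with $0<\gamma\le\nu$, whose unit eigenvectors satisfy $|e_h^Ty|\ge\sigma>0$. Let $\xi\ge2\eta/(\gamma\sigma)$, and suppose $\tau=8K^{3/2}\xi<\theta$. Then at least $\ell-2k-2$ eigenvalues of $MA$ are within $\tau$ of $\pm\theta$, where*
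$$k=\min\left\{h-\ell,\ \left\lceil\pi^{-2}\log(16\kappa)\log(8/\xi)\right\rceil\right\}.$$
*If $A\succ0$, the count is at least $\ell-1$.*

*ii) Let $a=0$, and let $x_1,\dots,x_\ell$ be orthonormal eigenvectors of $A$ with $\|Q_hx_i\|\le d$. If $\tau=3K^{3/2}\sqrt\ell\,(d+\eta)<\theta$, then at least $\ell$ eigenvalues of $MA$ are within $\tau$ of $\pm\theta$.*

**Proof:** Both $MA$ and $AM$ are similar to the symmetric matrix $M^{1/2}AM^{1/2}$, through transformations with condition number at most $\sqrt K$. Hence the following holds for $B=MA$ and for $B=AM$.

(∗) *If $\|(B-tI)z\|\le\tau'\|z\|$ on a subspace of dimension $m$, then at least $m$ eigenvalues of $MA$ are within $\sqrt K\,\tau'$ of $t$.*

As regards *i)*, note that $\eta\le\xi<1/8$. Let $\mathcal E_+$ and $\mathcal E_-$ be the positive and negative spectral subspaces of $T_h$, and let $\ell_\pm$ count the selected eigenvalues of each sign. One of the intervals $(0,\nu-\eta)$ and $(\eta-\nu,0)$ contains no Ritz value. We first find a subspace of $\mathcal E_+$ on which $S_h$ is small, by studying its two blocks.

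*The diagonal block.* For $c\in\mathbb R^{\ell_+}$, let $f$ be the piecewise linear function which takes the values $c_i$ at the selected positive Ritz values, and the value $0$ at the largest negative Ritz value, if any. Extend it by constants. Then $f(T_h)e_h\in\mathcal E_+$, $\|f(T_h)e_h\|\ge\sigma\|c\|$, and the Lipschitz constant of $f$ is at most $2\|c\|/\gamma$. By Lemma 2.2 *d)*, $\|S_h^Tv\|\le\xi\|v\|$ on a subspace of $\mathcal E_+$ of dimension $\ell_+$. So the square block of $S_h$ from $\mathcal E_+$ to $\mathcal E_+$ has $\ell_+$ singular values not exceeding $\xi$. Interpolating instead at all $\ell$ selected values shows that $S_h$, and hence any of its blocks, has at most $h-\ell$ singular values above $\xi$.

*The off-diagonal block.* Let $X$ be the block of $S_h$ from $\mathcal E_+$ to $\mathcal E_-$, and let $T_\pm$ be the restrictions of $T_h$. By Lemma 2.2 *c)* we can write $X=X_0+X_1$, where $T_-X_0-X_0T_+$ has rank at most one and
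$$\|X_1\|\le\|E\|_F/(\nu-\eta)\le\xi .$$
In particular $\|X_0\|\le2$. After a common shift, the spectra of $T_-$ and $T_+$ lie in $[-b',-a']$ and $[a',b']$, with $b'/a'\le4\kappa$. In this situation Theorem 2.1 and Corollary 3.2 of [4] state that the $(j+1)$-th largest singular value of $X_0$ is at most
$$4\exp\big(-\pi^2j/\log(4b'/a')\big)\,\|X_0\|.$$
Together with the previous bound $h-\ell$, this shows that $X$ has at most $k$ singular values above $2\xi$.

Consequently, there is a subspace of $\mathcal E_+$, of dimension at least $\ell_+-k-1$, whose vectors $g$ satisfy
$$\|S_hg\|\le3\xi\|g\|,\qquad e_h^Ty=0,\quad\text{where } y=T_h^{-1}g .$$
For these vectors, (2.1) gives $C\bar Ig=\theta\bar Iy$, and we have $\bar Ty=\bar Ig$. Let $z=W_hg$. By (2.2), $\|z\|\ge\frac{\sqrt3}{2}\|g\|$ and
$$Mz=\theta W_hy-W(C-I)S^TS\bar Ig .$$
Lemma 2.2 *b)* gives $AW_hy=z+E_0y$. Since $\theta\|y\|\le K\|g\|$ and $\|C-I\|\le K$, we conclude that
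$$\|(AM-\theta I)z\|\le K(\eta+3\xi)\|g\|\le8K\xi\|z\|.$$
By (∗), at least $\ell_+-k-1$ eigenvalues are within $\tau$ of $\theta$. The same argument on $\mathcal E_-$ gives at least $\ell_--k-1$ eigenvalues within $\tau$ of $-\theta$. The two intervals are disjoint, since $\tau<\theta$. If $A\succ0$, then $T_h\succ0$ and the block $X$ is absent, so the count is $\ell-1$.

As regards *ii)*, let $Ax=\lambda x$ be one of the given eigenpairs, and let $g=W_h^Tx$. We have $|w_{h+1}^Tx|=|u_{h+1}^TQ_hx|\le d$ and $\rho_{h+1}\le2$. So Lemma 2.2 *b)* gives $\|(T_h-\lambda I)g\|\le2d+\eta$. From (3.2) and (2.2),
$$|\lambda|Mx-\theta x=(|\lambda|-\theta)Q_h^TQ_hx+\theta W_h|T_h|^{-1}\big(|\lambda|I-|T_h|\big)g .$$
Hence
$$\|MAx-\operatorname{sgn}(\lambda)\theta x\|\le d+K(2d+\eta)\le3K(d+\eta).$$
Now apply (∗) to the span of the $x_i$ of each sign. □

**Corollary 4.3 [One Half]** *Suppose Assumption 2.1 holds, and let $M$ be given by (3.2). Suppose the distinct eigenvalues of $A$ are at mutual distance at least $\gamma$, with $0<\gamma\le\nu$, and the projection of $u_1$ on each eigenspace has norm at least $\omega>0$. Assume*
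$$\tau=40K^{3/2}\sqrt h\,\frac{\sqrt\eta+h\eta/\omega}{\gamma}<\theta .$$
*If there are $m$ Ritz values at mutual distance at least $\gamma$, then at least*
$$m/2-k-1$$
*eigenvalues of $MA$ are within $\tau$ of $\pm\theta$. Here $k=0$ if $A\succ0$, and $k=\lceil\pi^{-2}\log(16\kappa)\log(4/\sqrt\eta)\rceil$ otherwise.*

**Proof:** Suppose $\ell$ of the $m$ Ritz values have $|e_h^Ty|\ge\sqrt\eta$. Item *i)*, with $\xi=2\sqrt\eta/\gamma$, gives at least $\ell-2k-2$ eigenvalues.

Each of the other $m-\ell$ Ritz pairs has residual at most $2\sqrt\eta$ for $\hat A$. So its Ritz value is within $3\sqrt\eta$ of an eigenvalue of $A$. These eigenvalues are distinct, since $\sqrt\eta<\gamma/40$. For each of them, (4.1) holds with $r\le5\sqrt\eta$. Item *ii)*, with $d=10(\sqrt\eta+h\eta/\omega)/\gamma$, then gives at least $m-\ell$ eigenvalues. The larger of the two counts is at least their mean. □

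**Remark 4.2** No preconditioner can improve the factor one half. Take $A\succ0$ and $h=2n-1$ in Example 2.1. As $\varepsilon\to0$, the matrix $T_h$ tends to $\operatorname{diag}(T_n,T_{n-1})$, and the eigenvalues of these two blocks strictly interlace. Thus the hypotheses of Corollary 4.3 hold with $m=2n-1$ and $\tau\to0$. Yet the preconditioned matrix has only $n=(m+1)/2$ eigenvalues in all.

## 5 Relation between our preconditioners and *LMP*

Let $A\succ0$. Following Section 5 of [8], the *LMP* preconditioner built from exact Lanczos vectors has the form (3.1), with
$$C=qq^T+\theta\,\bar IT_h^{-1}\bar I^T,\qquad q=\begin{pmatrix}-\rho_{h+1}T_h^{-1}e_h\\1\end{pmatrix}. \tag{5.1}$$
The nonexpansion of the spectrum proved in [10] survives the loss of orthogonality.

**Proposition 5.1** *Suppose Assumption 2.1 holds and $A\succ0$. For $M$ given by (3.1) and (5.1), the spectrum of $MA$ lies in $[(1-2\eta\kappa)\nu,\ 1+3\eta\kappa]$.*

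**Proof:** With $Z=V_hT_h^{-1}V_h^T$, the relation $\hat AV_h=V\bar T$ gives $\hat M=(I-Z\hat A)(I-\hat AZ)+\theta Z$. The matrix $\Omega=\hat A^{1/2}Z\hat A^{1/2}$ is an orthogonal projector, and
$$\hat A^{1/2}\hat M\hat A^{1/2}=(I-\Omega)\hat A(I-\Omega)+\theta\,\Omega .$$
Its spectrum lies in $[\nu-\eta,1+\eta]$, and Theorem 3.1 *c)* applies. □

## 6 On the condition number of $MA$

We return to a possibly indefinite $A$. Since $MA$ is self-adjoint in the inner product defined by $M^{-1}$, we measure its conditioning by the moduli of its eigenvalues. Define
$$\alpha_h=\|Q_hA^{-1}\|^{-1},\qquad \beta_h=\|Q_hA\|,$$
with $\alpha_h=\infty$ if $Q_h=0$. Starting from $\alpha_0=\nu$ and $\beta_0=1$, the first quantity is nondecreasing in $h$ and the second is nonincreasing.

**Theorem 6.1 [Remaining Eigenvalues]** *Suppose Assumption 2.1 holds with $\eta\le\nu^2/20$, and let $M$ be given by (3.2). Then:*

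*a) at most two eigenvalues of $MA$ of each sign have modulus below $\frac14\min\{\alpha_h,\theta\}$;*

*b) at most $2+\log_2\kappa$ eigenvalues of each sign have modulus above $\beta_h+3\theta$. If $A\succ0$, none has.*

**Proof:** Write $Q=Q_h$ and $T=T_h$.

As regards *a)*, for $z\in\mathbb C^n$ set
$$x=A^{-1}z,\qquad \zeta=(I+\mathrm iA/\theta)^{-1}z,\qquad g=W_h^Tz .$$
We restrict $z$ to the subspace where $w_{h+1}^Tx=w_{h+1}^T\zeta=0$, which has complex codimension at most two. Let $\psi=\theta g^*|T|^{-1}g$ and $\phi=z^*Mz=\|Qz\|^2+\psi$. Since $M\succeq(\theta/2)I$, we have $\eta\|x\|^2\le\phi/(10\theta)$.

By Lemma 2.2 *b)*, $g=Ty+e$, with $y=W_h^Tx$ and $\|e\|\le\eta\|x\|$. In the eigenbasis of $T$, whose eigenvalues we denote by $\mu_j$, the components satisfy
$$2|g_jy_j|\le\frac{|g_j|^2}{|\mu_j|}+|\mu_j||y_j|^2\le\frac{|g_j|^2}{|\mu_j|}+|g_jy_j|+|e_jy_j| .$$
Summing over $j$ gives $|g^*y|\le\psi/\theta+\eta\|x\|^2\le1.1\,\phi/\theta$.

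Similarly, $g=(I+\mathrm iT/\theta)y'+e'$, with $y'=W_h^T\zeta$ and $\|e'\|\le\eta\|\zeta\|/\theta$. Since $(1+\mu^2/\theta^2)^{-1}\le\theta/|\mu|$, we have $\|y'\|\le\sqrt\psi+\|e'\|$. Therefore
$$\operatorname{Re}(y'^*g)\le\|y'\|^2+\|y'\|\|e'\|\le\|y'\|\big(\sqrt\psi+2\|e'\|\big).$$
Using (2.2) and the Cauchy–Schwarz inequality,
$$\|\zeta\|^2=\operatorname{Re}(\zeta^*z)\le\|Q\zeta\|\|Qz\|+\operatorname{Re}(y'^*g)\le\|\zeta\|\sqrt\phi+\tfrac1{10}\|\zeta\|^2 .$$
Thus $\|\zeta\|\le\frac{10}9\sqrt\phi$.

Let $s=\min\{\alpha_h,\theta\}$. From $x=A^{-1}\zeta+\mathrm i\zeta/\theta$ we get $\|Qx\|\le2\|\zeta\|/s$. Hence
$$|z^*A^{-1}z|\le\|Qz\|\|Qx\|+|g^*y|\le\left(\tfrac{20}9+1.1\right)\frac{\phi}{s}\le\frac4s\,z^*Mz .$$
The minimax principle for the pencil $(A^{-1},M)$ proves *a)*.

As regards *b)*, the spectral radius of $Q^TQ|A|$ is at most $\beta_h$. So $Q^TQ\preceq\beta_h|A|^{-1}$.

Let $B=(\bar T^T\bar T)^{1/2}\succeq(\nu-\eta)I$. Lemma 2.2 *b)* gives $\|AW_hB^{-1}\|\le20/19$. This also bounds the spectral radius of $W_h^T|A|W_hB^{-1}$, so that
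$$W_hB^{-1}W_h^T\preceq\tfrac{20}{19}|A|^{-1}. \tag{6.1}$$

It remains to compare $B$ with $|T|$. Let $b_1\le\dots\le b_h$ and $m_1\le\dots\le m_h$ be their eigenvalues. Since $B^2-T^2$ is positive semidefinite of rank one, we have $B\succeq|T|$ and $b_j\le m_{j+1}$. Compress both matrices to the span of the eigenvectors of $|T|$ for $m_2,\dots,m_h$. The eigenvalues of the compressed pencil are at least one. By interlacing, their product is at most
$$\frac{b_2\cdots b_h}{m_2\cdots m_h}\le\frac{b_h}{b_1}\le2\kappa .$$
So at most $1+\log_2\kappa$ of them exceed $2$. It follows that $2|T|-B$ has at most $k=2+\log_2\kappa$ negative eigenvalues. By simultaneous diagonalization, the same holds for $2B^{-1}-|T|^{-1}$. By (3.2) and (6.1), it then holds for $(\beta_h+3\theta)|A|^{-1}-M$.

Thus $M|A|$ has at most $k$ eigenvalues above $\beta_h+3\theta$, and the claim follows from $\pm A\preceq|A|$. If $A\succ0$, then $T=V_h^T\hat AV_h\succeq\frac{19}{20}W_h^TAW_h$. So (6.1) holds with $T$ in place of $B$, and there are no exceptions. □

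### 6.1 Removing the exceptional eigenvalues

Some exceptions are unavoidable for (3.2), even in exact arithmetic. For $A=\operatorname{diag}(1,-1)$ and $h=1$ we have $|\det(MA)|=\theta/|t_1|$, which is unbounded. They can be removed by changing the small matrix $C$.

With $G=\bar T^T\bar T$, define
$$C=\Big((I+\theta^{-2}\bar T\bar T^T)^{-1}+\bar I\big[\theta^2G^{-1}-(I+\theta^{-2}G)^{-1}\big]\bar I^T\Big)^{1/2}. \tag{6.2}$$
This matrix is positive definite even if $T_h$ is singular. For $\rho_{h+1}=0$ it reduces to the matrix in (2.1) with $a=0$. The aim of approximating $|A|^{-1}$ comes from [19], and a square root is used for indefinite systems also in [3].

**Theorem 6.2 [Condition Number]** *Suppose Assumption 2.1 holds, and let $M$ be given by (3.1) and (6.2). Let $\nu\le\alpha\le\theta\le\beta\le1$, and let $\Pi$ be an orthogonal projector such that*
$$\|Q_h\Pi\|\le\nu,\qquad\|A(I-\Pi)\|\le\beta,\qquad\|(I-\Pi)A^{-1}\|\le1/\alpha .$$
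*Suppose that $\Pi$ commutes with $A$, or that $\theta=\beta$. Then*
$$\frac\alpha7\,|A|^{-1}\preceq M\preceq3\beta\,|A|^{-1},$$
*and all the eigenvalues of $MA$ have modulus in $[\alpha/7,3\beta]$.*

**Proof:** By Lemma 2.2, $\hat M^2=Y+Z-Z'$, where
$$Y=(I+\theta^{-2}\hat AV_hV_h^T\hat A)^{-1},\qquad Z=\theta^2V_hG^{-1}V_h^T,\qquad Z'=V_h(I+\theta^{-2}G)^{-1}V_h^T .$$
Recall that $G=V_h^T\hat A^2V_h$, and that $V_h(V_h^TBV_h)^{-1}V_h^T\preceq B^{-1}$ for any $B\succ0$. Hence
$$Z\preceq\theta^2\hat A^{-2},\qquad Z'\preceq(I+\theta^{-2}\hat A^2)^{-1}\preceq Y .$$
Since also $0\preceq Z'\preceq Z$, we obtain
$$\tfrac12(Y+Z)\preceq\hat M^2\preceq Y+Z. \tag{6.3}$$

For $x\in\mathbb R^n$, write $Jx=v+e$, where $v=V_hV_h^TJ\Pi x\in\mathcal K_h$. By (2.3), the vector $e$ differs from $J(I-\Pi)x$ by at most $\nu\|x\|$ in norm. Since $\nu\|x\|\le\|Ax\|$ and $\eta\le\nu/20$,
$$\|e\|\le\frac2\alpha\|Ax\|,\qquad\|\hat Ae\|\le\|A(I-\Pi)x\|+1.1\,\nu\|x\| .$$
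Under either of the last two hypotheses, $\|A(I-\Pi)x\|\le(\theta/\alpha)\|Ax\|$. Therefore
$$\|\hat Ae\|\le2.1\beta\|x\|,\qquad\|\hat Ae\|\le2.1\frac\theta\alpha\|Ax\|,\qquad\|\hat Av\|\le3.15\frac\theta\alpha\|Ax\| .$$

*Upper bound.* Let $z=JAx$. By the least squares characterization of $Y$,
$$z^TYz=\min_{v'\in\mathcal K_h}\big\{\|z-\hat Av'\|^2+\theta^2\|v'\|^2\big\}\le(2.15^2\beta^2+\theta^2)\|x\|^2,$$
where we took $v'=v$ and used $z-\hat Av=\hat Ae-HJx$. Also,
$$z^TZz\le\theta^2\|\hat A^{-1}z\|^2\le(20/19)^2\theta^2\|x\|^2 .$$
By (6.3), $M^2\preceq J^T\hat M^2J\preceq9\beta^2A^{-2}$. Taking square roots gives the upper bound.

*Lower bound.* For any $z\in\mathbb R^{(h+1)n}$,
$$|z^TJx|\le(z^TYz)^{1/2}\big(\|e\|^2+\theta^{-2}\|\hat Ae\|^2\big)^{1/2}+(z^TZz)^{1/2}\,\theta^{-1}\|\hat Av\| .$$
By the Cauchy–Schwarz inequality and (6.3),
$$|z^TJx|^2\le2(4+2.1^2+3.15^2)\,\alpha^{-2}\|Ax\|^2\,z^T\hat M^2z\le49\,\alpha^{-2}\|Ax\|^2\,z^T\hat M^2z .$$
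Maximizing over $x$ with $\|Ax\|=1$ gives $JA^{-2}J^T\preceq49\alpha^{-2}\hat M^2$. Taking square roots, and then the first diagonal block, gives the lower bound.

Finally, $\pm A\preceq3\beta M^{-1}$ and $\pm A^{-1}\preceq(7/\alpha)M$, which bound the moduli of the eigenvalues. □

Taking $\Pi=0$ shows that, at every step, the ratio of the extreme moduli is at most $21\kappa$. Convergence of Ritz values improves this bound as follows.

**Corollary 6.3** *Suppose Assumption 2.1 holds, and let $\nu\le\alpha\le\theta\le\beta\le1$. Suppose $A$ has $\ell$ eigenvalues with modulus outside $[\alpha,\beta]$, all simple. Suppose each of them has gap at least $\gamma$ and component at least $\omega$ in $u_1$, and that its quantity $r$ in Theorem 4.1 satisfies*
$$\sqrt\ell\,(2r+10h\eta/\omega)\le\gamma\nu .$$
*Then, with the choice (6.2), all the eigenvalues of $MA$ have modulus in $[\alpha/7,3\beta]$. With the choice (3.2), and if $\eta\le\nu^2/20$, all but $8+2\log_2\kappa$ of them have modulus in $[\alpha/8,5\beta]$. If moreover $A\succ0$, there are at most two exceptions.*

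**Proof:** Let $\Pi$ be the spectral projector for the $\ell$ eigenvalues. By (4.1), $\|Q_h\Pi\|\le\nu$, so Theorem 6.2 applies. Moreover, $\beta_h\le\beta+\nu\le2\beta$ and $1/\alpha_h\le1/\alpha+1\le2/\alpha$, so Theorem 6.1 gives the rest. □

If $\alpha$ and $\beta$ are the extreme moduli of the other eigenvalues, exact deflation of the $\ell$ eigenvectors gives the ratio $\beta/\alpha$. Thus (6.2) is within a factor $21$ of exact deflation, whatever the number of repeated Ritz values.

## 7 Conclusions

Global orthogonality can be dropped from the definition of AINV$\mathcal K$, provided that the preconditioner is applied by two sweeps. Positive definiteness then holds unconditionally. Under the stated conditions on gaps and starting components, the number of shifted eigenvalues is at least about half the number of separated Ritz values. Converged simple eigenvalues are deflated up to a constant factor.

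Our analysis concerns the matrix defined by the computed vectors and coefficients. It does not cover the rounding errors made in applying that matrix, nor a general scaling matrix, and we report no numerical experiments. The sweeps do not remove the delay of convergence that rounding errors cause in the first solve. We also do not know whether the logarithmic terms in Corollary 4.3 and Theorem 6.1 are necessary.

## A Appendix

**Proof of Lemma 2.2.** Let $T'$ be a symmetric tridiagonal matrix of order $h+1$ with $T'\bar I=\bar T$, and write $[X,Y]=XY-YX$. With $F=(f_1\cdots f_h)$ we have
$$AR\bar I=RT'\bar I+F,\qquad\|F\|_F\le\sqrt h\,\varepsilon .$$
We repeatedly use $S\bar I=\bar IS_h$.

The matrix $[T',U]$ is upper triangular, and $[T',U^T]$ is lower triangular. For $j\le h$,
$$[T',U]_{jj}=\rho_ju_{j-1}^Tu_j-\rho_{j+1}u_j^Tu_{j+1}.$$
For $i<j\le h$, the symmetry of $A$ gives
$$[T',U]_{ij}=[T',R^TR]_{ij}=u_i^Tf_j-f_i^Tu_j .$$
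Each of these entries is at most $2\varepsilon$ in modulus. Thus $\Delta=[T',U]\bar I$ satisfies $\|\Delta\|_F\le2h\varepsilon$. Since $I-S=(I+U)^{-1}$,
$$E_1\stackrel{\rm def}{=}[T',S]\bar I=(I-S)\Delta(I-S_h),\qquad\|E_1\|_F\le8h\varepsilon. \tag{A.1}$$
The first $h$ rows of (A.1) give *c)*, with $s=\rho_{h+1}\bar I^TSe_{h+1}$ and $E=\bar I^TE_1$.

As regards *b)*, we have
$$AW_h=AR\bar I(I-S_h)=RT'(I-S)\bar I+F(I-S_h)=W\bar T-RE_1+F(I-S_h).$$
Hence $E_0=(F-W\Delta)(I-S_h)$, and $\|E_0\|_F\le6h\varepsilon\le\eta$.

As regards *a)*, relation (2.2) and $S^{h+1}=0$ give
$$V^TV=\sum_{k=0}^h(S^k)^T(I-S^TS)S^k=I .$$
Also, $Se_1=0$ and $We_1=u_1$, so that $Ve_1=Ju_1$.

The block of index $k\in\{0,\dots,h\}$ of $\hat E=\mathcal AV_h-V\bar T$ is
$$E_0S_h^k+W[T',S^k]\bar I=E_0S_h^k+\sum_{i=0}^{k-1}WS^{k-1-i}E_1S_h^i .$$
Since $S_h^h=0$, the first terms, stacked over $k$, have Frobenius norm at most $\sqrt h\,\|E_0\|_F$. For fixed $i$, the matrices $WS^{k-1-i}$ stacked over $k>i$ form a submatrix of $V$, whose norm is at most one. Therefore
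$$\|\hat E\|_F\le\sqrt h\,\|E_0\|_F+h\|E_1\|_F\le14h^2\varepsilon .$$
The matrix $V_h^T\hat E=V_h^T\mathcal AV_h-T_h$ is symmetric. So
$$H=-\hat EV_h^T-V_h\hat E^T+V_h(V_h^T\hat E)V_h^T$$
is symmetric, and it satisfies $HV_h=-\hat E$ and $\|H\|_F\le\sqrt2\,\|\hat E\|_F\le\eta$.

As regards *d)*, we work in an orthonormal eigenbasis of $T_h$, with eigenvalues $\mu_i$. Let $c_i$, $s_i$, $S_{ij}$ and $E_{ij}$ be the coordinates of $e_h$, $s$, $S_h$ and $E$. Item *c)* reads
$$(\mu_i-\mu_j)S_{ij}=s_ic_j+E_{ij},$$
and in particular $s_ic_i=-E_{ii}$. The last row of $S_h$ is zero, so $\sum_ic_iS_{ij}=0$.

Let $D_{ij}$ be the divided difference of $f$ at $\mu_i$ and $\mu_j$, with $D_{ii}=0$, so that $|D_{ij}|\le L$. The $j$-th coordinate of $S_h^Tf(T_h)e_h$ is
$$\sum_ic_i\big(f(\mu_i)-f(\mu_j)\big)S_{ij}=\sum_iD_{ij}\,(c_iE_{ij}-c_jE_{ii}).$$
Since $\sum_ic_i^2=1$, the norm of this vector is at most
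$$L(1+\sqrt h)\|E\|_F\le16h^{3/2}\varepsilon L\le L\eta .\qquad\square$$

## References

[1] A. M. Abdel-Rehim, R. B. Morgan, D. A. Nicely, and W. Wilcox, *Deflated and restarted symmetric Lanczos methods for eigenvalues and linear equations with multiple right-hand sides*, arXiv:0806.3477, 2008.

[2] M. Al-Baali, A. Caliciotti, G. Fasano, and M. Roma, *A class of approximate inverse preconditioners based on Krylov-subspace methods for large-scale nonconvex optimization*, SIAM Journal on Optimization, 30 (2020).

[3] O. Balabanov, C. Ju, K. He, A. Jeendgar, and M. W. Mahoney, *Preconditioning via randomized range deflation (RandRAND)*, arXiv:2509.19747, 2025.

[4] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM Journal on Matrix Analysis and Applications, 38 (2017), pp. 1227–1248.

[5] Å. Björck and C. C. Paige, *Loss and recapture of orthogonality in the modified Gram–Schmidt algorithm*, SIAM Journal on Matrix Analysis and Applications, 13 (1992), pp. 176–190.

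[6] E. Carson and I. Daužickaitė, *Single-pass Nyström approximation in mixed precision*, arXiv:2205.13355, 2022.

[7] J. Erhel and F. Guyomarc'h, *An augmented conjugate gradient method for solving consecutive symmetric positive definite linear systems*, SIAM Journal on Matrix Analysis and Applications, 21 (2000), pp. 1279–1299.

[8] G. Fasano and M. Roma, *AINV$\mathcal K$: a class of approximate inverse preconditioners based on Krylov-subspace methods, for large indefinite linear systems*, preprint, Optimization Online.

[9] S. Gratton, S. Mercier, N. Tardieu, and X. Vasseur, *Limited memory preconditioners for symmetric indefinite problems with application to structural mechanics*, Numerical Linear Algebra with Applications, 23 (2016).

[10] S. Gratton, A. Sartenaer, and J. Tshimanga, *On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides*, SIAM Journal on Optimization, 21 (2011), pp. 912–935.

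[11] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra and its Applications, 113 (1989), pp. 7–63.

[12] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, arXiv:1708.07788, 2017.

[13] C. C. Paige, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, Journal of the Institute of Mathematics and its Applications, 18 (1976), pp. 341–349.

[14] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra and its Applications, 34 (1980), pp. 235–258.

[15] C. C. Paige, *An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process*, SIAM Journal on Matrix Analysis and Applications, 31 (2010), pp. 2347–2359.

[16] C. C. Paige, *Accuracy of the Lanczos process for the eigenproblem and solution of equations*, SIAM Journal on Matrix Analysis and Applications, 40 (2019), pp. 1371–1398.

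[17] M. Sinha, *Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model*, arXiv:2609.08066, 2026.

[18] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, Amsterdam, 1970.

[19] E. Vecharynski and A. V. Knyazev, *Absolute value preconditioning for symmetric indefinite linear systems*, arXiv:1104.4530, 2011.
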